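# Maximal Instances of Patterns and the First-Order Theory of Words with Bounded String Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string attractor of a word is a set of positions that meets some occurrence of every non-null factor. We prove that, for every finite alphabet and every k, the first-order theory of concatenation is decidable on the words that have an attractor of size at most k. Quantifiers may alternate freely, lengths are unrestricted, and regular predicates are allowed. The theorem, in its general form, contains both Presburger's and Makanin's theorems. It fails if k is replaced by any unbounded function of the length.

The maximal common instances of a finite set of non-erasing patterns have attractors of bounded size. This gives an algorithm that lists them and halts exactly when they are finite in number. On the other hand, over any alphabet with at least two letters, every recursively enumerable set is a projection of the ground maximal instances of two patterns. Hence it is undecidable whether two patterns have a ground maximal instance.

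## 1. Introduction

Patterns are words made of constants and variables, and the instances of a pattern are obtained by replacing its variables with non-null words. Angluin[2] introduced pattern languages and asked whether their containment is decidable. Mukouchi[19] approached this question through the minimal generalizations and the maximal instances of a set of patterns. He observed that two patterns may have infinitely many maximal instances, and left their computability open.

Both questions concern the theory of concatenation beyond its existential part. Makanin[17] proved that the existential part is decidable. The full theory is undecidable (Quine[21]), and so is its positive ∀∃ part (Durnev[8]). Jiang et al.[14] showed that containment of pattern languages is undecidable, and Freydenberger and Reidenbach[10] extended this to fixed alphabets. Satisfiability remains undecidable when all quantifiers range over the factors of one word (Freydenberger and Peterfreund[9]).

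In this paper, we restrict the words and leave the quantifiers free. The restriction comes from maximal instances. However long they are, they have small string attractors in the sense of Kempa and Prezza[15]. Let $W_k$ be the set of words over a finite alphabet that have an attractor of size at most $k$. For suitable $k$, it contains a shortest solution of a given solvable word equation[20], or all the prefixes of a given linearly recurrent word[22]. We prove two main results.

**(A)** The first-order theory of $W_k$, with the relation $xy=z$ and all regular predicates, is decidable, uniformly in $k$ and the alphabet (Theorem 4.4).

**(B)** Over at least two letters, the ground maximal instances of two patterns can encode any recursively enumerable set (Theorem 7.4). So although they lie in some $W_k$, their existence is undecidable.

The closest decidability results with arbitrary alternation that we know concern a fixed automatic sequence (see Schaeffer and Shallit[22]) and the Sturmian words (Hieronymi et al.[11]). Those logics can compare lengths, which ours cannot, but they depend on a numeration system attached to the words. In (A) the quantified words are independent of each other and need not be factors of a common word. Berthé, Karimov and Vahanwala[3] use automata reading sequences of morphisms to study monadic second-order properties, which cannot express equality of factors.

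Our method builds on the recompression technique of Jeż[13]. The main new step is Lemma 3.2. It says that *every* compressed description of a tuple of words extends, with a bounded increase in width, to *every* further word with a small attractor. This is what allows negation and quantification to alternate.

In Section 2, we define the logic. In Section 3, we introduce the compressed descriptions and prove the extension lemma. In Section 4, we prove (A). In Section 5, we show that the decision problem is not elementary and that two natural relaxations are undecidable. In Section 6, we apply (A) to maximal instances and containment. In Section 7, we prove (B).

## 2. Preliminaries

Let $\Sigma$ be a non-empty finite alphabet and $X$ a countable set of variables. The null word is $\varepsilon$. A *pattern* is a non-null word over $\Sigma\cup X$, and it is *ground* if it has no variable. A *substitution* is a homomorphism that fixes the constants and maps variables to patterns. We write $\tau\le\pi$ if $\tau=\pi\theta$ for a substitution $\theta$, and $\tau<\pi$ if moreover $\pi\not\le\tau$. We put $L(\pi)=\{w\in\Sigma^+\mid w\le\pi\}$.

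Let $S$ be a non-empty finite set of patterns, and put $\|S\|=\sum_{\pi\in S}|\pi|$. A pattern $\tau$ is an *instance* of $S$ if $\tau\le\pi$ for all $\pi\in S$. It is *maximal* if no instance $\tau'$ of $S$ satisfies $\tau<\tau'$. As in [19], $\mathrm{mi}\,S$ is the set of maximal instances, with variables named $x_1,x_2,\dots$ in order of first occurrence. A pattern has only finitely many generalizations up to renaming. Hence every instance lies below a maximal one, and membership in $\mathrm{mi}\,S$ is decidable.

**Definition 2.1.** *Let $\bar w=(w_1,\dots,w_n)$ be a tuple of words, $n\ge0$. A set $\Gamma$ of positions of a word $y$ is an attractor of $y$ over $\bar w$ iff every non-null factor of $y$ is a factor of some $w_i$ or has an occurrence in $y$ containing a position of $\Gamma$. The least size of such a set is $\gamma(y/\bar w)$.*

For $n=0$ this is the usual measure $\gamma(y)$ of [15], and $W_k=\{w\in\Sigma^*\mid\gamma(w)\le k\}$. Adding components to $\bar w$ does not increase $\gamma(y/\bar w)$. Also, $\gamma(y/w)=0$ iff $y$ is a factor of $w$.

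**Definition 2.2.** *Attractor formulas have variables with values in $\Sigma^*$. The atomic formulas are*

1. *$x\in R$, where $R$ is a regular language, and*
2. *$\exists y_1\cdots\exists y_r\,(U=V)$, where $r\ge0$, $U,V\in(\Sigma\cup X)^*$, and the $y_i$ range over all of $\Sigma^*$.*

*Other formulas are built with Boolean connectives and the quantifiers*
$$\exists y\,(\gamma(y/\bar z)\le k\ \wedge\ \cdots),$$
*where $k$ is a number and $\bar z$ is a possibly empty list of variables other than $y$.*

Thus we may quantify, existentially or universally, over $W_k$ and over the factors of a word.

We use automata over infinite alphabets of a standard kind (cf. Bès[4]). A *Presburger automaton* is a nondeterministic finite automaton that reads a sequence of vectors in $\mathbb N^r$. Each of its finitely many transitions carries a formula of $(\mathbb N,+)$, which the vector must satisfy. The sets of sequences accepted by these automata are called *regular*.

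Finitely many formulas divide $\mathbb N^r$ into finitely many definable classes, and we can decide which classes are empty. Taking the classes as letters, we see that regular sets are effectively closed under Boolean operations and reversal, and that membership is decidable.

## 3. Codes of words and their extensions

In a word over a linearly ordered alphabet, a *descent* is a pair of adjacent positions whose letters $a,b$ satisfy $a>b$. A *block* is a non-null word without descents. Cutting a word at all its descents gives its *block factorization*.

Let $[d]=\{1,\dots,d\}$ with the usual order, and identify $\Sigma$ with $[d_0]$. A block over $[d]$ has the form $1^{e_1}\cdots d^{e_d}$. A word over $[d]$ never has $d$ consecutive descents.

**Definition 3.1.** *A step is a homomorphism $\sigma:[d']^*\to[d]^*$ such that $\sigma(1),\dots,\sigma(d')$ are distinct blocks. A word $u$ fits $\sigma$ iff, for each factor $ab$ of $u$ of length two, the last letter of $\sigma(a)$ is greater than the first letter of $\sigma(b)$.*

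In other words, $u$ fits $\sigma$ iff $u$ spells the block factorization of $\sigma(u)$.

**Definition 3.2.** *Let $c=(\sigma_1,\dots,\sigma_h,\bar t\,)$, where $h\ge0$, each $\sigma_j:[d_j]^*\to[d_{j-1}]^*$ is a step, and $\bar t$ is an $n$-tuple of words of length at most one over $[d_h]$. Put $\bar w^h=\bar t$ and $\bar w^{j-1}=\sigma_j(\bar w^j)$. We call $c$ a code of $\bar w^0$ iff every component of $\bar w^j$ fits $\sigma_j$ for $1\le j\le h$. It is a $K$-code iff $d_j\le K$ for $0\le j\le h$.*

**Example 3.1.** The word $1211212$ has the blocks $12,\,112,\,12$. Put $\sigma_1(1)=12$ and $\sigma_1(2)=112$, so that $w^1=121$. Put $\sigma_2(1)=12$ and $\sigma_2(2)=1$, so that $w^2=12$. With $\sigma_3(1)=12$ and $t=1$ we obtain a 2-code.

A tuple has many codes, and a code may have unused letters. A step is specified by $d$, $d'$ and the exponents of its blocks. So, for fixed $K$ and $n$, we regard a $K$-code as a sequence of vectors of a fixed dimension.

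**Definition 3.3.** *A relation $R\subseteq(\Sigma^*)^n$ is recognizable iff, given $K$, we can construct a Presburger automaton accepting exactly all the $K$-codes of all the members of $R$.*

All the closure properties below are effective.

**Lemma 3.1.** *The relation $(\Sigma^*)^n$ is recognizable, and so is $\{\bar w\mid w_i\in R\}$ for a regular language $R$. Recognizable relations are closed under Boolean operations.*

**Proof:** To check that a sequence is a $K$-code, read it from right to left. Remember $d_j$ and the set of factors of length one or two of the components of $\bar w^j$. Being a step is a Presburger condition. Whether these components fit $\sigma_j$, and what the corresponding set is for $\bar w^{j-1}$, depend only on the remembered set and on which exponents of $\sigma_j$ are $0$, $1$ or larger.

Let $R$ be recognized by a homomorphism $\mu$ into a finite monoid. Read the code from left to right, and remember the map $a\mapsto\mu(\sigma_1\cdots\sigma_j(a))$ on $[d_j]$. For fixed monoid elements $m,m'$, the condition $m^e=m'$ on $e$ is ultimately periodic. Hence the map can be updated by Presburger formulas.

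Finally, a code determines its tuple. So Boolean operations on relations correspond to Boolean operations within the set of all $K$-codes. ∎

A *padding* of a code is obtained by inserting identity steps just before $\bar t$. It is a code of the same tuple.

**Definition 3.4.** *Let $c=(\sigma_1,\dots,\sigma_h,\bar t\,)$ be a code of an $n$-tuple, and let $c'=(\sigma'_1,\dots,\sigma'_h,\bar t\,')$ be a code of an $(n+1)$-tuple, with alphabets $[d'_j]$. We say that $c'$ extends $c$ iff there are injections $\iota_j:[d_j]\to[d'_j]$ such that $\iota_0$ is the identity, $\sigma'_j\iota_j=\iota_{j-1}\sigma_j$ for $1\le j\le h$, and $\bar t\,'$ begins with $\iota_h(\bar t\,)$.*

In this case, descending induction shows that the first $n$ words of $c'$ at level $j$ are $\iota_j(\bar w^j)$. So if $c$ is a code of $\bar w$, then $c'$ is a code of some $(\bar w,y)$.

**Lemma 3.2.** *Let $c$ be any $K$-code of $\bar w$, and let $\gamma(y/\bar w)\le k$. Then some padding of $c$ is extended by a $K'$-code of $(\bar w,y)$, where $K'=K+5K(k+2)$.*

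**Proof:** The case $y=\varepsilon$ is trivial, so let $y\ne\varepsilon$. By padding, assume that $c$ has $h\ge1$ steps. For $j>h$, let $\sigma_j$ be the identity, $d_j=d_h$ and $\bar w^j=\bar t$. Put $s=k+2$.

For each $j$, we construct an alphabet $A_j\supseteq[d_j]$, a word $y^j$ over $A_j$, and a list of at most $s$ intervals of positions of $y^j$. The intervals may overlap. Call the letters of $[d_j]$ *old* and the other letters *new*. We maintain three conditions.

1. The union $\Gamma_j$ of the intervals contains the first and last positions of $y^j$, and is an attractor of $y^j$ over $\bar w^j$.
2. The sum $L_j$ of the lengths of the intervals is at most $5Ks$.
3. Every new letter occurs in $y^j$.

A new letter does not occur in $\bar w^j$, so it occurs at a position of $\Gamma_j$. Hence these conditions give $\sharp A_j\le K'$.

We start with $A_0=\Sigma$ and $y^0=y$. The intervals are the single positions of a smallest attractor over $\bar w$, together with the two end positions. Suppose that level $j$ has been constructed.

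*(i) The order on $A_j$.* We consider two candidate orders. The first lists the old letters in their usual order, followed by the new letters in some order. If $j<h$, the second lists the new letters in the opposite order, followed by the old letters in their usual order. If $j\ge h$, the second is the reverse of the first. For $j=0$, both are the given order on $\Sigma$.

A pair that is a descent for both candidates consists of old letters which decrease in the usual order. So among any $K$ consecutive pairs, some pair is a non-descent for at least one candidate. An interval of length $\ell$ contains at least $\lfloor(\ell-1)/K\rfloor\ge\ell/K-1$ such pairs.

For each candidate, count the non-descents inside each interval and add up the counts. Choose a candidate with the larger total $N_j$. Then
$$N_j\ge\tfrac12\,(L_j/K-s).$$

*(ii) The next level.* Under the chosen order, the words $\sigma_{j+1}(a)$ are still blocks, and the components of $\bar w^{j+1}$ still fit $\sigma_{j+1}$. For $j<h$ this holds because the order of the old letters is unchanged. For $j\ge h$ it holds because all these words have length at most one.

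Form $A_{j+1}$ by adding to $[d_{j+1}]$ one new letter for each distinct block in the factorization of $y^j$ that is not of the form $\sigma_{j+1}(a)$. Let $\sigma'$ extend $\sigma_{j+1}$ by mapping each new letter to its block. Let $y^{j+1}$ be the word that spells the block factorization of $y^j$.

Replace each interval by the positions of $y^{j+1}$ whose blocks meet it, and add one more position on each side where possible. An interval of length $\ell$ with $\nu$ non-descents meets $\ell-\nu$ blocks. Therefore
$$L_{j+1}\le L_j-N_j+2s\le\Bigl(1-\frac1{2K}\Bigr)L_j+\frac{5s}2\le5Ks .$$
Thus conditions 2 and 3 hold at level $j+1$.

*(iii) Condition 1.* The end positions clearly belong to $\Gamma_{j+1}$. Let $u$ be a non-null factor of $y^{j+1}$ that is neither a prefix nor a suffix. Then $y^j$ has a factor $a\,\sigma'(u)\,b$, where $a$ and $b$ are letters, with a descent on each side of $\sigma'(u)$.

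Descents depend only on the two letters involved. So in *every* occurrence of $a\,\sigma'(u)\,b$, the middle part consists of whole blocks, and they are spelled by $u$.

If $a\,\sigma'(u)\,b$ occurs in a component of $\bar w^j$, it follows that $u$ occurs in a component of $\bar w^{j+1}$. Otherwise it has an occurrence in $y^j$ that meets $\Gamma_j$. This gives an occurrence of $u$ in $y^{j+1}$ such that one of its blocks, or an adjacent block, meets $\Gamma_j$. That occurrence meets $\Gamma_{j+1}$.

*(iv) Termination.* Let $j\ge h$ and $|y^j|\ge2$. Since $j\ge1$, some interval contains the first two positions of $y^j$. They form a non-descent for one of two opposite orders. Hence $N_j\ge1$ and $|y^{j+1}|<|y^j|$.

So $|y^H|=1$ for some $H\ge h$. Number the letters of each of $A_0,\dots,A_H$ in the chosen order. The maps $\sigma'$ and the tuple $(\bar t,y^H)$ then form the required code, and the inclusions $[d_j]\subseteq A_j$ give the maps $\iota_j$. ∎

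## 4. Decidability of attractor sentences

**Lemma 4.1.** *Let $R\subseteq(\Sigma^*)^{n+1}$ be recognizable, and let $k$ be given. Suppose that whenever $(\bar w,y)\in R$ for some $y$, this also holds for some $y$ with $\gamma(y/\bar w)\le k$. Then $\{\bar w\mid\exists y\,(\bar w,y)\in R\}$ is recognizable.*

**Proof:** Given $K$, take $K'$ from Lemma 3.2. A $K$-code represents a member of the projection iff one of its paddings is extended by a $K'$-code of a member of $R$.

An automaton checks this by guessing the extension step by step and running the automaton for $R$ on it. It keeps the current injection $\iota_j$ in its state. The exponents of $\sigma'_j$ are guessed by existential quantifiers in the transition formula. For fixed injections, $\sigma'_j\iota_j=\iota_{j-1}\sigma_j$ is a Presburger condition.

The identity steps of the padding are moves that read no input. Whether such a move is possible between two given states is a Presburger sentence. So these moves can be computed and eliminated. Finally, intersect with the set of all $K$-codes. ∎

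The next proof adapts the removal of prefixes and suffixes of variables used in recompression[13]. In this lemma, variables may receive the null word.

**Lemma 4.2.** *Let $P$ be an $n$-tuple of words over $\Sigma\cup X$. The set of tuples $P\eta$, where $\eta$ maps the variables into $\Sigma^*$, is recognizable.*

**Proof:** Fix $K$. Let $m$ be the number of occurrences of variables in $P$. Choose $B\ge K(3m+n)$ at least as large as the total length of $P$. A *template over* $[d]$ is an $n$-tuple of words over $[d]$ and the variables of $P$, with at most $m$ occurrences of variables and at most $B$ occurrences of constants. There are finitely many templates with $d\le K$.

Let $\sigma:[d']^*\to[d]^*$ be a step, extended to fix the variables. For templates $Q$ over $[d]$ and $Q'$ over $[d']$, write $Q\to_\sigma Q'$ if
$$\sigma(Q')=Q\theta$$
for some $\theta$ that maps each variable $x$ to $\alpha_x x\beta_x$ or to $\alpha_x\beta_x$. Here each of $\alpha_x,\beta_x$ is a block or is null.

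For fixed $Q$ and $Q'$, this is a Presburger condition on $\sigma$. Indeed, both sides are products of boundedly many powers of single symbols. The exponents are $1$, exponents of $\sigma$, or the unknown exponents of the $\alpha_x$ and $\beta_x$. Once we specify which exponents vanish, comparing maximal runs of equal symbols gives a system of linear equations.

The automaton has the templates as states, starts at $P$, and moves by $\to_\sigma$. In state $Q$ it accepts the final tuple $\bar t$ iff $\bar t=Q\eta$ for some $\eta$. We intersect it with the set of all $K$-codes.

Say that a tuple *matches* $Q$ if it has the form $Q\eta$. If $\bar w^j$ matches $Q'$ and $Q\to_{\sigma_j}Q'$, then $\bar w^{j-1}$ matches $\sigma_j(Q')=Q\theta$, and so it matches $Q$. Hence every accepted code represents a tuple matching $P$.

Conversely, let $\bar w^{j-1}=Q\eta$. It suffices to find a template $Q'$ matched by $\bar w^j$ with $Q\to_{\sigma_j}Q'$. If $x\eta$ has at most two blocks, put $x\theta=x\eta$. Otherwise write $x\eta=\alpha_xz_x\beta_x$, where $\alpha_x$ and $\beta_x$ are its first and last blocks, and put $x\theta=\alpha_xx\beta_x$.

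Each copy of $z_x$ has a descent on both sides. So the block factorizations in $\bar w^{j-1}$ are concatenations of those of the words $z_x$ and those of the maximal constant factors of $Q\theta$. Each of these blocks is $\sigma_j(a)$ for a unique letter $a$. Replacing the blocks in $Q\theta$ by their letters gives a tuple $Q'$ such that $\sigma_j(Q')=Q\theta$ and $\bar w^j$ matches $Q'$.

It remains to count the constants of $Q'$. The template $Q$ has at most $m+n$ maximal constant factors. One of length $\ell$ has at least $\ell/K-1$ non-descents, and so at most $(1-1/K)\ell+1$ blocks. Each occurrence of a variable contributes at most two further blocks. Hence the number of constants in $Q'$ is at most
$$(1-1/K)B+(m+n)+2m\le B.$$
Thus $Q'$ is a template. ∎

The next lemma uses the argument of Plandowski and Rytter[20] on shortest solutions, with parameters added.

**Lemma 4.3.** *A formula $\exists\bar y\,(U=V)$ with free variables among $\bar x$ defines a recognizable relation.*

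**Proof:** We may assume that every $y_i$ occurs in $UV$. Let $z$ be a new variable. The relation $z=U$ on $(\bar x,z,\bar y)$ is recognizable by Lemma 4.2 with $P=(\bar x,U,\bar y)$. So is $z=V$, and so is their conjunction. In the conjunction every $y_i$ is a factor of $z$. Hence Lemma 4.1, with $k=0$, removes the variables $\bar y$.

To remove $z$, fix values of $\bar x$ for which there is a solution, and take a solution with $z$ shortest. By Lemma 4.1, it suffices to show $\gamma(z/\bar x)\le|UV|$.

Mark in $z$ the first position of each non-null image of a symbol of $U$ or of $V$. Suppose that a non-null factor $u$ of $z$ is not a factor of any $x_i$, and that no occurrence of $u$ contains a mark. In both factorizations of $z$, every occurrence of $u$ then lies inside a copy of some $y_i$.

Delete simultaneously the first position of every occurrence of $u$, in $z$ and in each $y_i$. Both equations $z=U$ and $z=V$ remain true, $\bar x$ is unchanged, and $z$ becomes shorter. This is a contradiction. ∎

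**Theorem 4.4.** *Every attractor formula defines a recognizable relation, and the truth of attractor sentences is decidable. In particular, the first-order theory of $W_k$, with the relation $xy=z$ and all regular predicates, is decidable uniformly in $\Sigma$ and $k$.*

**Proof:** Lemmas 3.1 and 4.3 deal with atomic formulas and Boolean connectives. Being a factor and being a prefix are atomic. So Lemma 4.1, with $k=0$, deals with quantifiers over the factors of a word.

The condition $\gamma(y/\bar z)\le k$ can be written with these means, much as in [22]. It says that there are prefixes $p_1,\dots,p_k$ of $y$ such that each non-null factor $u$ of $y$ satisfies one of the following:

- $u$ is a factor of a component of $\bar z$;
- for some factor $l$ of $y$ and some $i$, the word $lu$ is a prefix of $y$, $l$ is a prefix of $p_i$, and $p_i$ is a proper prefix of $lu$.

Here $p_i$ stands for position $|p_i|+1$, and $p_i=y$ stands for no position. Hence the condition is recognizable.

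Now let $\varphi(\bar x,y)$ define a recognizable relation, and let $\bar z$ be among $\bar x$. The relation $\gamma(y/\bar z)\le k\wedge\varphi$ is recognizable, and all its members satisfy $\gamma(y/\bar x)\le k$. So its projection is recognizable by Lemma 4.1. The first assertion follows by induction on formulas.

For a sentence, construct the automaton for $K=\sharp\Sigma$, and run it on the code of the empty tuple that has no steps. ∎

The proof uses the decidability of Presburger arithmetic, which is also the special case of words in $a^*$. It does not use Makanin's theorem, which is the special case of atomic sentences.

## 5. Limits of the decision procedure

**Theorem 5.1.** *If $\sharp\Sigma\ge3$, the truth of attractor sentences is not decidable in elementary time, even when all the quantifiers outside atomic formulas range over $W_3$.*

**Proof:** Satisfiability of first-order sentences about finite binary words, with the order on positions, is not elementary (Stockmeyer[23]). By inserting a third letter between neighbours, the same holds for ternary words in which adjacent letters differ.

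A *border* of $z$ is a proper prefix of $z$ that is also a suffix. Order the borders by the prefix relation, and label each with the letter that follows it as a prefix. This gives a word $\beta(z)$, whose positions, order and labels are defined by Boolean combinations of atomic formulas. It suffices to realize each ternary word $c_1\cdots c_n$ with $c_i\ne c_{i+1}$ as $\beta(z)$, with $z$ and its borders in $W_3$.

Put $Z_0=\varepsilon$ and $Z_i=Z_{i-1}c_iZ_{i-1}$. The odd positions of $Z_n$ carry $c_1$, and the even positions spell the word $Z'$ built in the same way from $c_2,\dots,c_n$. A non-null border of even length would force $c_2=c_1$. A border of length $2r+1$ gives a border of $Z'$ of length $r$. By induction, the borders of $Z_n$ are exactly $Z_0,\dots,Z_{n-1}$. Hence $\beta(Z_n)=c_1\cdots c_n$.

Each non-null factor of $Z_n$ occurs across the centre of some $Z_i$. Let $j\le n$ be the last index with $c_j=c_i$. Then $Z_i$ occurs at the centre of the prefix $Z_j$. So one position for each of the three letters forms an attractor. The same argument applies to the borders. ∎

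Let $\delta(w)$ be the maximum, over $\ell\ge1$, of the number of distinct factors of $w$ of length $\ell$ divided by $\ell$. This is a standard measure of repetitiveness, and $\delta(w)\le\gamma(w)$; see [16].

**Theorem 5.2.** *Let $\sharp\Sigma\ge2$, and let $g:\mathbb N\to\mathbb N$ be unbounded. For each of the sets*
$$\{w\mid\gamma(w)\le g(|w|)\}\quad\text{and}\quad\{w\mid\delta(w)\le3\},$$
*it is undecidable whether some member satisfies a given attractor formula $\varphi(x)$. This holds even if all the quantifiers of $\varphi$ range over factors of $x$.*

**Proof:** A FRACTRAN program is a list of positive rationals. It repeatedly multiplies a positive integer by the first member of the list that gives an integer, and halts if there is none. Halting from a given $n_1$ is undecidable (Conway[7]). Multiply all the rationals by a large prime that divides no denominator. This does not affect halting, and it ensures $n_{i+1}\ge2n_i$ in every run.

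There is a formula $\varphi(x)$ saying that
$$x=ba^{n_1}ba^{n_2}\cdots ba^{n_m}ba^N,$$
where $n_1,\dots,n_m$ is a complete halting run and $N\ge0$. Indeed, the shape of $x$ and the conditions on $n_1$ and $n_m$ are regular. For each factor $bubvb$ with $u,v\in a^+$, regular predicates on $u$ select the applicable rational $p/q$, and we require $u^p=v^q$.

It remains to show that, if the program halts, each of the two sets contains such an $x$. The positions of the $b$'s and the first position of a longest run of $a$'s form an attractor. So $\gamma(x)\le m+2$ for every $N$, and $\gamma(x)\le g(|x|)$ for some $N$.

Now take $N=0$. At most $\ell+1$ factors of length $\ell$ contain fewer than two $b$'s. Any other factor of length $\ell$ contains some $ba^{n_i}b$ with $n_i\le\ell-2$. It therefore starts at a position at most
$$1+\sum_{j<i}(n_j+1)\le2n_i\le2\ell-4.$$
Hence $\delta(x)\le3$. ∎

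## 6. Maximal instances and the containment relation

The condition $w\le\pi$ is an attractor formula, since the values of the variables are non-null factors of $w$. So, for every alphabet and every $k$, we can decide whether a Boolean combination of pattern languages and regular languages meets $W_k$. The next lemma shows when one value of $k$ is enough. We regard a pattern as a word over $\Sigma\cup X$.

**Lemma 6.1.** *If $\tau\in\mathrm{mi}\,S$, then $\gamma(\tau)\le\|S\|$. In particular, $\tau$ has at most $\|S\|$ distinct symbols.*

**Proof:** For each $\pi\in S$, fix $\theta_\pi$ with $\pi\theta_\pi=\tau$, and mark the first position of the image of each symbol of $\pi$. There are at most $\|S\|$ marks.

First, every symbol $c$ of $\tau$ occurs at a mark. Otherwise, let $e$ be the symbol just before the leftmost $c$. Since $e\ne c$, the occurrences of $ec$ are disjoint. For every $\pi$, each of them lies inside the image of a variable. Replace them all by one new variable, in $\tau$ and in the substitutions $\theta_\pi$. This gives a shorter instance of $S$ above $\tau$, a contradiction.

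Next, suppose that no occurrence of some non-null factor $u$ contains a mark. For every $\pi$, each occurrence lies inside the image of a variable. Replace the first symbol of every occurrence by one new variable. This gives an instance $\tau'$ of $S$ with $\tau\le\tau'$.

The marked positions are unchanged, so $\tau'$ has more distinct symbols than $\tau$. Since $|\tau'|=|\tau|$, it follows that $\tau'\not\le\tau$. This contradicts maximality. ∎

**Theorem 6.2.** *(1) Given finite sets $S$ and $T$ of patterns, it is decidable whether every instance of $S$ is an instance of some member of $T$.*

*(2) There is an algorithm that, given $S$, lists $\mathrm{mi}\,S$ and halts iff this set is finite.*

**Proof:** (1) It suffices to check the maximal instances. Put $N=\|S\|$, and regard $\Delta=\Sigma\cup\{x_1,\dots,x_N\}$ as an alphabet. By Lemma 6.1, the statement holds iff every word $w$ over $\Delta$ with $\gamma(w)\le N$ satisfies
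$$\bigwedge_{\pi\in S}w\le\pi\ \Longrightarrow\ \bigvee_{\pi\in T}w\le\pi .$$
This is an attractor sentence over $\Delta$.

(2) Examine the patterns in order of length, and list those in $\mathrm{mi}\,S$. At the start, and after each output, apply (1) with $T$ the set listed so far. The test succeeds exactly when $T=\mathrm{mi}\,S$. ∎

Jaffar[12] gave a procedure like (2) for the unifiers of a word equation. It does not give (2) directly, because infinitely many incomparable unifiers may produce only finitely many maximal instances.

Suppose that $\Sigma$ has at least $\|S\|$ letters occurring in neither $S$ nor $T$. Then the statement in (1) is equivalent to $\bigcap_{\pi\in S}L(\pi)\subseteq\bigcup_{\pi\in T}L(\pi)$. This follows by substituting distinct unused letters for the variables of a maximal instance, as in Theorem 4.3 of [19].

## 7. Ground maximal instances

In this section, $a$ and $b$ are distinct letters of $\Sigma$. We construct two patterns whose ground instances describe tuples of numbers. Such an instance can be generalized exactly when its tuple violates one of a given set of constraints.

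**Definition 7.1.** *A system has unknowns $n_0,\dots,n_k$ $(k\ge1)$, ranging over the positive integers, and finitely many constraints of the following kinds:*

*(a) $n_i=1$;*

*(b) $n_i+n_j=n_l$;*

*(c) $n_i$ divides $n_j$, where $i\ne j$;*

*(d) $n_i=1$, or $n_j/n_i$ is not a composite integer, where $i\ne j$.*

*The constraint $n_0=1$ is present, and $n_0$ occurs in no other constraint.*

The next proof combines divisibility with a predicate saying that a quotient lies in a fixed infinite set. A combination of this kind is used in [24] for word equations with length constraints. Here the set is that of the primes, and we do not use the results of [24].

**Lemma 7.1.** *For every recursively enumerable set $A$ of positive integers, we can construct a system such that $A$ is the set of values of $n_1$ in its solutions.*

**Proof:** By the Davis–Putnam–Robinson–Matiyasevich theorem[18], this holds with constraints (a), (b) and products. So we only have to define multiplication. Copies of unknowns, doubling and strict inequalities are expressed by (a) and (b) with additional unknowns.

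Let $Q(g,N)$ consist of $g\mid N$ and constraint (d) for the pair $(2g,2N)$. It says that $N/g$ is $1$ or a prime. Let $M(g,p,N)$ be
$$Q(1,p)\ \wedge\ p>g\ \wedge\ Q(g,N)\ \wedge\ p\mid N.$$
This says exactly that $p$ is a prime greater than $g$ and $N=gp$.

We claim that $c=gh$ iff there are positive integers $p,N,p',N',r,s$ with
$$M(g,p',N'),\quad p'>h,\quad M(g,p,N),\quad p=r+h,\quad r>N'+c,\quad N=s+c,\quad r\mid s.$$
If these hold, then $s=gr+gh-c$, so $r$ divides $gh-c$. Since $gh<N'$, we have $|gh-c|<r$, and so $c=gh$. Conversely, if $c=gh$, choose a large prime $p'$ and then a large prime $p$. Then $s=gr$, and all the conditions hold. ∎

Fix a system and variables $u_0,\dots,u_k$. A *test* is a finite list of equations $t=p$ between patterns. Each left side uses only $a$ and the $u_i$. Each right side may also use auxiliary variables. A tuple $\bar v=(v_0,\dots,v_k)$ of non-null words *passes* the test if the equations hold with $u_i:=v_i$ and some non-null values of the auxiliary variables. Let $z$ be a further symbol.

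**Lemma 7.2.** *We can construct finitely many tests with the following properties.*

*(1) Every tuple of words in $a^+$ passes a test.*

*(2) A tuple $\bar n$ of positive integers fails to solve the system iff some test is passed by a tuple $\bar v$ over $\{a,z\}$ in which $z$ occurs and $|v_i|=n_i$ for all $i$.*

**Proof:** The first test consists of $u_la=au_l$ for all $l$. It is passed exactly by the tuples of words in $a^+$, which gives (1). The other tests correspond to the constraints, with auxiliary variables $x,y,h$.

- For (a), take the test $u_i=xy$.
- For (b), take the two tests $u_iu_j=u_lx$ and $u_l=u_iu_jx$.
- For (c) and for (d), begin with
$$u_i=u_0x,\qquad u_ia=u_0ax,\qquad u_la=au_l\quad(l\notin\{0,i,j\}).$$
For (c), add $u_iu_j=u_jah$. For (d), add
$$u_j=yaxh,\qquad u_j=hyax,\qquad u_iu_j=yu_iaxh.$$

A test for (a) or (b) can be passed only if the lengths violate that constraint. If they do, a corresponding test is passed by $v_0=z^{n_0}$ and $v_l=a^{n_l}$ for $l\ge1$. So we may assume that $\bar n$ satisfies all the constraints (a) and (b). In particular, $v_0$ is a single letter.

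In the tests for (c) and (d), the first two equations give $xa=ax$, so $x\in a^+$. The last equation for (c) then says that $v_ja$ is a prefix of $v_iv_iv_i\cdots$. The last three equations for (d) say that $v_j=yaxh$, that $h$ commutes with $yax$, and that $y$ commutes with $v_i$.

If $v_0=a$, then in either test all the words lie in $a^+$, so $z$ does not occur. Hence only $v_0=z$ matters. In that case $v_i=za^{n_i-1}$ with $n_i\ge2$.

For (c), the prefix of $v_iv_iv_i\cdots$ of length $n_j$ is followed by $a$ iff $n_i$ does not divide $n_j$. So the test can be passed with these lengths iff (c) is violated.

For (d), recall that a word commuting with a primitive word is a power of it. The word $v_i$ is primitive, so $y=v_i^{\,e-1}$ with $e\ge2$. The word
$$Z=yax=(za^{n_i-1})^{e-1}a^{n_i}$$
is also primitive, since it begins with $z$ and its last run of $a$'s is longer than every other run. Hence $v_j=Z^{e'}$ with $e'\ge2$, and $n_j=ee'n_i$. Conversely, if $n_i\ge2$ and $n_j=ee'n_i$ with $e,e'\ge2$, these same words pass the test. So the test can be passed with these lengths iff (d) is violated. ∎

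We now combine the tests into two patterns. Simulating a disjunction inside a pattern goes back to Jiang et al.[14]. Our sliding arrangement is similar to the non-erasing construction of Bremer and Freydenberger[5].

Add one exceptional test, the only one that contains $b$:
$$au_0u_1\cdots u_ka=xby.$$
It is passed exactly by the tuples in which $b$ occurs.

In each test, replace every $u_i$ on the right sides by a new auxiliary variable $u'_i$, and add the equation $u_i=u'_i$. Make the auxiliary variables of different tests disjoint. Call the resulting tests $T_1,\dots,T_m$, and list all their equations as $t_1=p_1,\ \dots,\ t_r=p_r$. Write
$$\langle f_1,\dots,f_r\rangle=f_1\,bb\,f_2\,bb\cdots f_r\,bb\,a.$$
We use three kinds of words of this form.

- $U=\langle t_1,\dots,t_r\rangle$.
- $D$ is $\langle p_1,\dots,p_r\rangle$ with every variable replaced by $a$.
- $P_j=\langle q_1,\dots,q_r\rangle$, where $q_i=p_i$ if the $i$-th equation belongs to $T_j$, and otherwise $q_i$ is a new variable used nowhere else.

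The word $D$ begins and ends with $a$, and has exactly one run of $b$'s of length one. So $D$ is primitive. With new variables $y_0,y_1,y_2$, put
$$\begin{aligned}
\tau&=u_1\ bbb\ D^mUD^m\ bbb\ D^{m+1}\ bbb\ D^{m+1},\\
\pi&=y_0\ bbb\ y_1P_1\cdots P_my_2\ bbb\ y_1y_2\ bbb\ y_2y_1 .
\end{aligned}$$
We write $\tau(\bar v)$ for the result of substituting $v_i$ for each $u_i$.

**Lemma 7.3.** *(1) If $\bar v$ passes some $T_j$, then $\tau(\bar v)\le\pi$.*

*(2) If $b$ does not occur in $\bar v$ and $\tau(\bar v)\le\pi$, then $\bar v$ passes one of the tests of Lemma 7.2.*

**Proof:** (1) Put $y_0:=v_1$, $y_1:=D^{m+1-j}$ and $y_2:=D^j$. Map $P_j$ to $U(\bar v)$, and map every other $P_i$ to $D$. These choices are compatible because the $P_i$ have disjoint sets of variables.

(2) Let $\pi\theta=\tau(\bar v)$. This word has exactly three occurrences of $bbb$, so they are the three displayed in $\pi$. Hence $(y_1y_2)\theta=(y_2y_1)\theta=D^{m+1}$. Since $D$ is primitive, $y_1\theta=D^{m+1-j}$ and $y_2\theta=D^j$ for some $j$ with $1\le j\le m$. Therefore
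$$(P_1\cdots P_m)\theta=D^{j-1}\,U(\bar v)\,D^{m-j}.$$
The right side has exactly $mr$ occurrences of $bb$, and $P_1\cdots P_m$ displays $mr$ of them. So they correspond in order, and $\theta$ maps the $i$-th entry of $P_j$ to $t_i(\bar v)$ for every $i$. Thus $\bar v$ passes $T_j$. This is not the exceptional test, since $b$ does not occur in $\bar v$. ∎

**Theorem 7.4.** *Let $a,b\in\Sigma$ be distinct. For every recursively enumerable set $A$ of positive integers, we can construct patterns $\pi$ and $\tau$, with no constants other than $a$ and $b$, such that*
$$A=\{\,n\mid\text{some ground maximal instance of }\{\pi,\tau\}\text{ begins with }a^nb\,\}.$$

**Proof:** Take the system of Lemma 7.1 and the patterns above. Put $w_{\bar n}=\tau(a^{n_0},\dots,a^{n_k})$. This word begins with $a^{n_1}b$, and it is an instance of $\{\pi,\tau\}$ by Lemmas 7.2(1) and 7.3(1). We show that the ground maximal instances are exactly the words $w_{\bar n}$ for which $\bar n$ solves the system.

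(i) Let $w=\tau(\bar v)$ be a ground maximal instance. It contains no constant other than $a$ and $b$, since such a constant could be replaced throughout by a variable.

Suppose that some $v_i$ contains $b$. Replace another component of $\bar v$ by a variable. The new tuple passes the exceptional test, so it gives a non-ground instance above $w$. This contradicts maximality. Hence $w=w_{\bar n}$ for some $\bar n$.

Suppose that $\bar n$ is not a solution. Take the tuple $\bar v'$ given by Lemma 7.2(2), and regard $z$ as a variable. By Lemma 7.3(1), $\tau(\bar v')$ is a non-ground instance of $\{\pi,\tau\}$. The substitution $z:=a$ maps it to $w$, again a contradiction.

(ii) Let $\bar n$ be a solution, and suppose that $w_{\bar n}<\rho$ for an instance $\rho$ of $\{\pi,\tau\}$. Then $\rho$ is not ground. Write $\rho=\tau(\bar v)$ and $w_{\bar n}=\rho\theta$.

The words $w_{\bar n}$ and $\tau$ contain equally many $b$'s, so every $v_i\theta$ lies in $a^+$. Because of the equations $u_i=u'_i$ in the first test, $u_i$ or $au_i$ is a maximal $b$-free factor of $\tau$. Comparing the corresponding runs of $a$'s gives $v_i\theta=a^{n_i}$.

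Choose a variable of $\rho$, and let $a^s$ be its image under $\theta$. Let $\theta'$ map this variable to $za^{s-1}$ and agree with $\theta$ elsewhere. Then $\bar v\theta'$ is a tuple over $\{a,z\}$ with lengths $\bar n$ in which $z$ occurs, and $\tau(\bar v\theta')=\rho\theta'\le\pi$. By Lemma 7.3(2), it passes one of the tests of Lemma 7.2. This contradicts Lemma 7.2(2). ∎

**Corollary 7.5.** *Let $\sharp\Sigma\ge2$.*

*(1) It is undecidable whether two given patterns have a ground maximal instance.*

*(2) There are two fixed patterns whose set of ground maximal instances is neither an indexed language nor definable by an attractor formula.*

**Proof:** (1) Emptiness of recursively enumerable sets is undecidable.

(2) Take a non-recursive $A$ in Theorem 7.4, and let $G$ be the set of ground maximal instances. Then $n\in A$ iff $G$ meets $a^nb\Sigma^*$. If $G$ were indexed, this would be decidable: indexed languages are effectively closed under intersection with regular languages, and their emptiness is decidable (Aho[1]). If $G$ were definable, it would be decidable by Theorem 4.4, since $G\subseteq W_{|\pi|+|\tau|}$ by Lemma 6.1. ∎

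By contrast, the set of all solutions of a word equation is an EDT0L language, and hence indexed (Ciobanu, Diekert and Elder[6]). No description of that kind exists for maximal instances in general.

## 8. Conclusion

We have shown that concatenation has a decidable first-order theory on words of bounded attractor size, and that the bound cannot be allowed to grow with the length. This domain contains the maximal instances of any given finite set of patterns.

For the computability question of [19], the answer has two parts. A finite set $\mathrm{mi}\,S$ can be computed, and its completeness can be verified. An infinite one can encode an arbitrary recursively enumerable set, already for two patterns over two letters.

We have not decided whether $\mathrm{mi}\,S$ is finite for a given $S$. Theorem 6.2 shows only that finiteness is semi-decidable.

## References

[1] Aho, A. V., *Indexed Grammars: An Extension of Context-Free Grammars*, Journal of the ACM **15** (1968).

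[2] Angluin, D., *Finding Patterns Common to a Set of Strings*, Journal of Computer and System Sciences **21** (1980), 46–62.

[3] Berthé, V., Karimov, T. and Vahanwala, M., *Automata on S-adic Words*, arXiv:2506.17460, 2025.

[4] Bès, A., *An Application of the Feferman–Vaught Theorem to Automata and Logics for Words over an Infinite Alphabet*, Logical Methods in Computer Science **4** (2008).

[5] Bremer, J. and Freydenberger, D. D., *Inclusion Problems for Patterns with a Bounded Number of Variables*, Information and Computation **220–221** (2012).

[6] Ciobanu, L., Diekert, V. and Elder, M., *Solution Sets for Equations over Free Groups Are EDT0L Languages*, International Journal of Algebra and Computation **26** (2016).

[7] Conway, J. H., *FRACTRAN: A Simple Universal Programming Language for Arithmetic*, "Open Problems in Communication and Computation", Springer, 1987.

[8] Durnev, V. G., *Undecidability of the Positive ∀∃³-Theory of a Free Semigroup*, Siberian Mathematical Journal **36** (1995).

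[9] Freydenberger, D. D. and Peterfreund, L., *The Theory of Concatenation over Finite Models*, "Proceedings of ICALP", 2021; arXiv:1912.06110.

[10] Freydenberger, D. D. and Reidenbach, D., *Bad News on Decision Problems for Patterns*, Information and Computation **208** (2010).

[11] Hieronymi, P., Ma, D., Oei, R., Schaeffer, L., Schulz, C. and Shallit, J., *Decidability for Sturmian Words*, "Proceedings of CSL", 2022.

[12] Jaffar, J., *Minimal and Complete Word Unification*, Journal of the ACM **37** (1990).

[13] Jeż, A., *Recompression: A Simple and Powerful Technique for Word Equations*, Journal of the ACM **63** (2016).

[14] Jiang, T., Salomaa, A., Salomaa, K. and Yu, S., *Decision Problems for Patterns*, Journal of Computer and System Sciences **50** (1995).

[15] Kempa, D. and Prezza, N., *At the Roots of Dictionary Compression: String Attractors*, "Proceedings of STOC", 2018.

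[16] Kociumaka, T., Navarro, G. and Prezza, N., *Toward a Definitive Compressibility Measure for Repetitive Sequences*, IEEE Transactions on Information Theory **69** (2023).

[17] Makanin, G. S., *The Problem of Solvability of Equations in a Free Semigroup*, Matematicheskii Sbornik **103** (1977).

[18] Matiyasevich, Yu. V., "Hilbert's Tenth Problem", MIT Press, 1993.

[19] Mukouchi, Y., *Characterization of Pattern Languages*, RIFIS Technical Report 41, Kyushu University, 1991.

[20] Plandowski, W. and Rytter, W., *Application of Lempel–Ziv Encodings to the Solution of Word Equations*, "Proceedings of ICALP", 1998.

[21] Quine, W. V., *Concatenation as a Basis for Arithmetic*, Journal of Symbolic Logic **11** (1946), 105–114.

[22] Schaeffer, L. and Shallit, J., *String Attractors for Automatic Sequences*, arXiv:2012.06840, 2020.

[23] Stockmeyer, L. J., *The Complexity of Decision Problems in Automata Theory and Logic*, Ph.D. thesis, MIT, 1974.

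[24] *Satisfiability of Word Equations with Length Constraints Is Undecidable*, arXiv:2612.13897, 2026.
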